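# Algorithms for metrical task systems below the $\log^2 n$ barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized on-line algorithm for the Metrical Task System problem whose competitive ratio, on any $n$-point metric space, is $O(\log^{3/2} n\,\sqrt{\log\min\{2\theta,n\}})$. Here $\theta$, the *spread* of the input, is the cost of serving every task in its most expensive state, divided by the optimal cost. The algorithm need not know $\theta$. Its ratio is never worse than the best known bound, $O(\log^2 n)$, and is better whenever $\theta=n^{o(1)}$. We prove a matching lower bound for $\log^3 n\le\theta\le n$.

With a little extra help, the on-line player can beat $\log^2 n$ on all inputs. A second machine gives ratio $O(\log^{3/2} n\sqrt{\log\log n})$. Saving $O(\log n)$ states in expectation gives ratio $O(\log n\log\log n)$. Both bounds are optimal up to the factors involving $\log\log n$.

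## 1 Introduction

In the Metrical Task System (MTS) problem of Borodin, Linial, and Saks [BLS92], a machine moves in a metric space $(M,d)$ of $n\ge2$ *states*, starting from a state $y_0$. It receives a sequence $\sigma=(c_1,\dots,c_T)$ of *tasks* $c_t:M\to[0,\infty)$. After seeing $c_t$ it chooses a state $y_t$ in which to serve it. The *schedule* $y=(y_0,\dots,y_T)$ incurs service and movement costs

$$S(\sigma,y)=\sum_t c_t(y_t),\qquad P(y)=\sum_t d(y_{t-1},y_t).$$

Let $\mathrm{OPT}(\sigma)$ be the least possible value of $S+P$. A randomized on-line algorithm $A$ is *$r$-competitive* if there is a constant $a$ such that its cost satisfies

$$\mathbf E[c_A(\sigma)]\le r\cdot \mathrm{OPT}(\sigma)+a$$

for every $\sigma$ fixed in advance.

Bartal, Blum, Burch, and Tomkins [BBBT97] obtained the first polylogarithmic ratio for all metric spaces, $O(\log^6 n/\log\log n)$, and asked whether $O(\log n)$ is possible. Fiat and Mendel [FM03] improved their tree algorithm. Fakcharoenphol, Rao, and Talwar [FRT04] improved the underlying embedding of Bartal [Bar96]. Bubeck, Cohen, Lee, and Lee [BCLL21] then reached $O(\log^2 n)$ on every space; see also [CL19, EL22].

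Bubeck, Coester, and Rabani [BCR23] showed that some spaces require $\Omega(\log^2 n)$. So no better bound in terms of $n$ alone holds in the ordinary model. We ask what an adversary needs in order to force this ratio, and we place no restriction on the metric space.

### 1.1 Results

**Definition 1** *Let $W(\sigma)=\sum_t\max_x c_t(x)$. The* spread *of $\sigma$ is $\theta(\sigma)=W(\sigma)/\mathrm{OPT}(\sigma)\ge 1$, taken to be infinite if $\mathrm{OPT}(\sigma)=0$.*

For example, the spread is at most $\theta$ if the entries of each task are within a factor $\theta$ of one another. It is also at most $\theta$ if all entries lie in $[0,1]$ and the optimum pays at least $1/\theta$ per task on average.

**Theorem 1** *On every $n$-point metric space there are a randomized on-line algorithm $A$ and a constant $a$ such that, for every $\sigma$,*

$$\mathbf E[c_A(\sigma)]\le O\Big(\log^{3/2} n\,\sqrt{\log\min\{2\theta(\sigma),n\}}\Big)\cdot\mathrm{OPT}(\sigma)+a .$$

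*Conversely, for large $n$ and $\log^3 n\le\theta\le n$, some $n$-point space forces ratio $\Omega(\log^{3/2}n\sqrt{\log\theta})$, even if the entries of each task are within a factor $\theta$ of one another.*

Thus $\log^2 n$ can be forced only by inputs of spread $n^{\Omega(1)}$. For polylogarithmic spread the ratio is $O(\log^{3/2}n\sqrt{\log\log n})$.

The next two theorems cover all inputs but give the on-line player more resources. The off-line player always has one ordinary machine. In the first model, the on-line player has several machines. It pays for the movement of all of them and serves each task with the cheapest one.

**Theorem 2** *With two machines, ratio $O(\log^{3/2}n\sqrt{\log\log n})$ is achievable on every metric space. With any fixed number of machines, some spaces force ratio $\Omega(\log^{3/2}n)$.*

In the second model, the player keeps a set of *saved states*, initially $\{y_0\}$, to which it can return for free. On seeing a task it may add states one at a time, paying for each its distance from the nearest saved state. It may then delete states at no cost, and it serves the task in a state that remains saved.

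**Theorem 3** *On every metric space there is an $O(\log n\log\log n)$-competitive algorithm that keeps $O(\log n)$ saved states in expectation after each task. The states in which it serves also form an $O(\log^2 n)$-competitive schedule in the ordinary model. On the uniform space, every algorithm that keeps at most $\sqrt n$ states in expectation has ratio $\Omega(\log n)$.*

Our algorithms are obtained through the minimax theorem, and we make no claim about their running time.

### 1.2 Earlier ideas

Kesselheim, Molinaro, Patton, and Singla [KMPS26] design on-line algorithms by following the posterior distribution of the optimum and applying minimax. The closest work to ours in method is the $O(\log^2k)$ bound for $k$-server in [OAI26]. It uses slowly changing estimates of a posterior with affine potentials, a special rule for a dominant child, and probability parked at internal nodes. We use all of these devices.

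Our tree is a multi-embedding in the sense of Bartal and Mendel [BM04], built from greedy nets as in [EL22]. We sample with exponential clocks, as in [BNS13]. The race between two branches in our lower bound comes from [BCR23].

Service by several machines appears in [CV12], and teams that pay their average cost appear in [CM24]. Saved states are charged like copies in file allocation [BFR95].

The new points are a second-order bound on how tracking errors accumulate across scales, the rules for the second machine and the saved states, and a race of adjustable amplitude.

Section 2 sets up the tree and the posterior, and Section 3 shows how to track the posterior cheaply. Sections 4, 5, and 6 prove the three upper bounds. Section 7 proves the lower bounds.

## 2 Definitions, preliminaries, and intuition

Let $\Delta$ be the diameter of $M$ and let $L=5\ln n$. For a quantity $g$ that depends on time, write $\delta g=g_t-g_{t-1}$. We often omit the subscript $t$.

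### 2.1 A known distribution

**Scenario 0** *A task sequence $\sigma$ of length $T$ and a schedule $y$ are drawn together from a known distribution of finite support. The on-line strategy sees the tasks one at a time. It never sees $y$.*

The following standard reduction is proved in the Appendix. It applies whenever each step consists of choosing one of finitely many actions at a nonnegative cost, so it covers all three models.

**Lemma 1** *Fix $\alpha,\beta,\varepsilon,a\ge0$. Suppose that every instance of Scenario 0 has a strategy of expected cost at most $\mathbf E[\alpha S+\beta P+\varepsilon W]+a$. Then one randomized on-line algorithm has expected cost at most $\alpha S(\sigma,y)+\beta P(y)+\varepsilon W(\sigma)+a$ for all $\sigma$ and $y$. A bound on the expected number of saved states after every input also carries over.*

Through Section 6 we work in Scenario 0 and put $Q=\mathbf E[P(y)]+\Delta$. The symbol $\Pr$ refers to the strategy's own coins, with the input fixed.

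### 2.2 The tree

We use a rooted tree whose leaves all have the same depth and are labeled by states. A state may label many leaves. Write $u^-$ for the parent of $u$, and $M_v$ for the set of labels at or below $v$.

**Lemma 2** *There is such a finite tree, with sizes $D_v$ and with weights $\pi_u>0$ that sum to one over the children of each node, for which the following hold.*

1. *The root has size $6\Delta$, $D_u=D_{u^-}/2$, and $M_v$ has diameter at most $D_v$.*
2. *Along every path from the root, $\sum_u\ln(1/\pi_u)\le L$.*
3. *Every schedule $y$ lifts to leaves $Y_t$ labeled $y_t$, with $Y_0$ depending only on $y_0$, such that*
$$\sum_t\ \sum_{u\text{ new at }t} D_{u^-}\big(1+\ln(1/\pi_u)\big)=O(L)\,P(y).$$
*Here $u$ is* new at $t$ *if it is on the path to $Y_t$ but not on the path to $Y_{t-1}$.*

**Proof.** Let $r_j=2^{-j}\Delta$, and choose $J$ so that $3r_J$ is less than every nonzero distance. Balls are closed.

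For $0\le j\le J$, scan the states in nonincreasing order of $|B(x,r_j)|$. Put a state in $N_j$ if it is more than $2r_j$ from those already chosen. Every $x$ then has a center $\mathrm{ctr}_j(x)\in N_j$ within distance $2r_j$ whose $r_j$-ball is at least as large as that of $x$. Note that $|N_0|=1$ and $N_J=M$.

A leaf labeled $x$ is a sequence $(a_0,\dots,a_J)$ with $a_j\in N_j$, $a_J=x$, and

$$d(a_j,x)\le3r_j,\qquad |B(a_j,r_j)|\ge|B(x,r_j/2)|\qquad\text{for all }j.$$

The nodes are the nonempty prefixes of these sequences. A node $v=(a_0,\dots,a_j)$ has size $6r_j$, which gives property 1. Its child $u$ ending in $a_{j+1}$ has weight proportional to $|B(a_{j+1},r_{j+1})|$.

These balls are disjoint for different children. For any $x\in M_v$ they all lie in $B(x,8r_j)$. So for $x\in M_u$,

$$\ln(1/\pi_u)\le H_j(x):=\ln\frac{|B(x,r_{j-3})|}{|B(x,r_{j+2})|}.$$

The sum $\sum_jH_j(x)$ telescopes to at most $5\ln n$. This is property 2.

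For property 3, let $\ell_t=d(y_{t-1},y_t)$. Level $j$ keeps a reference state $z_j$, initially $y_0$, and a counter, initially uniform in $[0,r_j/4)$. Step $t$ adds $\ell_t$ to the counter if $\ell_t\ge r_j/(4n)$, and is otherwise uncounted. When the counter reaches or passes a new multiple of $r_j/4$, we reset $z_j$ to $y_t$.

Erase the loops from the walk since the last reset. Its counted steps total less than $r_j/4$. So do its uncounted steps, because fewer than $n$ of them remain. Thus $d(z_j,y_t)<r_j/2$, and $Y_t=(\mathrm{ctr}_j(z_j))_j$ is a leaf labeled $y_t$.

The node at depth $j+1$ is new only if some level $i\le j+1$ resets. This has probability at most $\sum_{i\le j+1}4\ell_t/r_i\le16\ell_t/r_j$, and it cannot happen if $r_j>8n\ell_t$. The expected charge for step $t$ is therefore at most

$$6\sum_{j:\,r_j\le8n\ell_t}\min\{r_j,16\ell_t\}\,(1+H_j(y_t))=O(L\ell_t).$$

Some choice of initial counters does at least as well as the average. ∎

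Fix a lift of each schedule. Let $\mu_t(v)$ be the conditional probability, given $c_1,\dots,c_t$, that $Y_t$ is at or below $v$. Let $p_t(u)=\mu_t(u)/\mu_t(u^-)$, with $p_t(u)=\pi_u$ if the denominator is zero. Identifying a leaf with its label, we have

$$\mathbf E\sum_t\sum_{z\text{ leaf}}\mu_t(z)c_t(z)=\mathbf E[S].\tag{1}$$

We measure the movement of a family $x_t(u)$, indexed by the non-root nodes, by

$$V(x)=\mathbf E\sum_t\sum_u D_{u^-}\,\mu_t(u^-)\,|\delta x(u)|.$$

### 2.3 Where the saving comes from

By Equation 1, a distribution bounded by a constant times $\mu$ has small service cost. We will see that following each $p(u)$ with tolerance $\eta$ costs $O(LQ/\eta)$ in movement. The errors multiply along a path of effective depth $L$. Controlling the worst path therefore requires $\eta\approx1/L$, which gives ratio $L^2$.

On a typical path, however, the errors cancel to first order, and $\eta\approx1/\sqrt L$ is enough. We stop following the rare paths on which they fail to cancel. This is affordable if the spread is moderate, or if a second machine can take over.

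## 3 Tracking the posterior

### 3.1 Strategy

**Strategy 1** *The parameters are a tolerance $\eta\in(0,1]$ and, for each $u$, a continuous increasing function $s_u$ on $[0,1]$ with $s_u(\xi)\ge\xi$. Put $x_0=p_0$. At time $t$, move $x(u)$ to the nearest point of the interval*

$$\{\xi\ge0:\ \xi\le p_t(u)\le\xi+\eta s_u(\xi)\}.$$

We call $x$ a *tracker*. Since $x\le p$, its values on the children of a node sum to at most one.

### 3.2 Potential

**Lemma 3** *Let $I_u=\int_0^1d\xi/s_u(\xi)$. If $C\ge1$ and $I_u\le C(1+\ln(1/\pi_u))$ for all $u$, then $V(x)=O(CLQ/\eta)$.*

**Proof.** For a leaf $Y$, define

$$\Phi(x,Y)=\sum_{u}D_{u^-}\left[\int_{x(u)}^1\frac{d\xi}{s_u(\xi)}+\sum_{u'}\int_0^{x(u')}\Big(\frac{\xi}{s_{u'}(\xi)}+\frac\eta2\Big)d\xi\right].$$

Here $u$ ranges over the non-root nodes on the path to $Y$, and $u'$ over the children of $u^-$. Each bracket lies in $[0,I_u+2]$. Initially $x(u)=1$ along the path, so $\Phi=O(\Delta)$.

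In each step, first replace $Y_{t-1}$ by $Y_t$. Only new nodes can increase $\Phi$. By Lemma 2 the expected total increase is $O(CLQ)$.

Then replace $x_{t-1}$ by $x_t$. Both are determined by $c_1,\dots,c_t$. Given these tasks, the expected change is

$$\sum_uD_{u^-}\mu_t(u^-)\int_{x_{t-1}(u)}^{x_t(u)}\Big(\frac{\xi-p_t(u)}{s_u(\xi)}+\frac\eta2\Big)d\xi .$$

While $x(u)$ rises, the integrand is at most $-\eta/2$. While it falls, the integrand is at least $\eta/2$. So these replacements lower the potential by at least $\eta V(x)/2$ in expectation. Since $\Phi\ge0$, the lemma follows. ∎

### 3.3 Performance at one node

Put

$$\eta_0=\frac1{60L},\qquad \varphi_u=\eta_0^2\pi_u,\qquad \kappa_u=1-\pi_u .$$

By Lemma 2, $\sum\kappa_u\le L$ along every downward path. Call $u$ *heavy* if $\pi_u>1/2$, and *light* otherwise.

For $\eta\in[\eta_0,1/10]$, let $x$ be the tracker with tolerance $\eta$ and $s_u(\xi)=\sqrt{\xi(\xi+\pi_u)}$. Define

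$$b(u)=\begin{cases}(x(u)-\varphi_u)_+&u\text{ heavy},\\(1+\eta)(x(u)-\varphi_u)_+&u\text{ light}.\end{cases}$$

Let $q$ be $b$ normalized over the children of each node. Note that $q(u)>0$ implies $p(u)>\varphi_u$. Children with $p(u)=0$ are omitted from quotients below.

**Lemma 4** *The following hold. Sums are over the children of one node.*

1. *$(p(u)-\eta\pi_u)/(1+\eta)\le b(u)\le(1+\eta)(p(u)-\varphi_u)_+$, and $|\sum b(u)-1|\le2\eta$.*
2. *$V(b)$ and $V(q)$ are $O(LQ/\eta)$.*
3. *$q(u)\le e^{8\eta\kappa_u}p(u)$.*
4. *$\sum(q(u)-p(u))^2/p(u)\le400\eta^2\bar\kappa$, where $\bar\kappa=\sum p(u)\kappa_u$.*

**Proof.** Since $s_u(\xi)\le\xi+\pi_u/2$, we have $(1+\eta)x\ge p-\eta\pi/2$. Hence

$$(1+\eta)(x-\varphi)\ge p-\eta\pi.\tag{2}$$

Together with $x\le p$, this gives part 1.

Next, $I_u=2\,\mathrm{arcsinh}(\pi_u^{-1/2})\le2+\ln(1/\pi_u)$. Lemma 3 bounds $V(x)$, and part 2 follows because the normalizer is at least $4/5$.

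For a light child, $q/p\le(1+\eta)/(1-2\eta)\le e^{4\eta}$ and $\kappa\ge1/2$. For a heavy child $u$ we have $b(u)\le p(u)$. By Inequality 2, its siblings have total $b$-value at least $1-p(u)-\eta\kappa_u$. Thus $q(u)\le p(u)/(1-\eta\kappa_u)$. This proves part 3.

For part 4,

$$|b-p|\le\eta p+\min\{p,\varphi\}+(p-x)\le3\eta\sqrt{p(p+\pi)}.$$

Normalizing gives $|q-p|\le7\eta\sqrt{p(p+\pi)}$. So each term of the sum is at most $49\eta^2(p+\pi)$, and the whole sum is at most $98\eta^2$. This suffices if the light children have total $p$-mass at least $1/2$, since then $\bar\kappa\ge1/4$.

Otherwise there is a heavy child with $p>1/2$, and $\sum_{\text{light}}(p+\pi)\le2\bar\kappa$. The light terms then total at most $98\eta^2\bar\kappa$. Since $\sum(q-p)=0$, the Cauchy–Schwarz inequality bounds the heavy term by the sum of the light terms. ∎

### 3.4 Recursive application

Let $\nu(z)$ be the product of $q$ along the path to $z$. It is the probability of visiting $z$ when we descend from the root according to $q$.

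**Lemma 5** *Let $2\le m\le L$ and $\eta=1/(60\sqrt{mL})$. At any time, the probability that the descent visits a node $z$ with $\nu(z)>e^4\mu(z)$ is at most $e^{-m}$.*

**Proof.** Note that $\eta\in[\eta_0,1/10]$ and $m\eta\le1/60$. Let $r=q/p\le e^{8\eta}$ and $\lambda=3200m^2\eta^2\le1$. By Taylor's theorem,

$$\tfrac12-\tfrac12m^2(r-1)^2\ \le\ 1+m(r-1)\ \le\ r^m\ \le\ 1+m(r-1)+m^2(r-1)^2 .$$

Over the children of a node, $\sum p(r-1)=0$. Part 4 of Lemma 4 therefore gives

$$\sum pr^m\le1+400m^2\eta^2\bar\kappa,\qquad \sum pr^m\kappa\ge\bar\kappa/4 .$$

Using $e^{-\lambda\kappa}\le1-\lambda\kappa/2$, we get

$$\sum q\,r^{m-1}e^{-\lambda\kappa}\le1+400m^2\eta^2\bar\kappa-\lambda\bar\kappa/8=1 .$$

So the running product of $r^{m-1}e^{-\lambda\kappa}$ along the descent is a nonnegative supermartingale starting at one. We have $\lambda\sum\kappa\le\lambda L\le m$. At a node with $\nu>e^4\mu$, the product is thus at least $e^{4(m-1)-m}\ge e^m$. The maximal inequality finishes the proof. ∎

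We also need a cheap estimate of $\mu$ itself. For $i\ge1$, let $x^i$ be the tracker with tolerance $\gamma_i=1/(100i^2)$ and $s_u(\xi)=\xi+\varphi_u$. Here $I_u\le\ln(1/\pi_u)+O(\log L)$, so

$$p-\gamma_i(p+\varphi)\le x^i\le p,\qquad V(x^i)=O(i^2QL\log L).\tag{3}$$

For a non-root node $z$, list the non-root nodes on its path upward as $z_1=z$, $z_2=z^-$, and so on. Put $\hat\mu(z)=\prod_ix^i(z_i)$. Distant ancestors are tracked more accurately, which we can afford because $z$ is much smaller than they are.

**Lemma 6** *We have $\hat\mu(z)\le\mu(z)$, and $\hat\mu(z)\ge\mu(z)/2$ whenever $\nu(z)>0$. Moreover,*

$$\mathbf E\sum_t\sum_zD_{z^-}|\delta\hat\mu(z)|=O(QL\log L).$$

**Proof.** The first claim follows from $x^i\le p$. If $\nu(z)>0$, then $p>\varphi$ along the path, so $\hat\mu(z)\ge\mu(z)\prod_i(1-2\gamma_i)\ge\mu(z)/2$.

Changing the factors one at a time, from the top, gives

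$$|\delta\hat\mu(z)|\le\sum_i\mu_t(z_i^-)\,|\delta x^i(z_i)|\prod_{k<i}x^k_{t-1}(z_k).$$

Fix $i$ and $u$, and sum over the nodes $z$ with $z_i=u$. The products sum to at most one, and $D_{z^-}=2^{1-i}D_{u^-}$. The total is at most $\sum_i2^{1-i}V(x^i)$, and Equation 3 applies. ∎

## 4 One machine

### 4.1 Strategy

**Strategy 2** *The parameter is $m\in[2,L]$. Take $\eta$ as in Lemma 5 and let $K=2e^4$. Put $f=g=1$ at the root, and define downward*

$$g(z)=f(z^-)\,q(z),\qquad f(z)=\min\{g(z),K\hat\mu(z)\}.$$

*Maintain a random node $Z_t$ that is at or below each $z$ with probability $g_t(z)$. Give the edge above $z$ length $D_{z^-}$, and obtain $Z_t$ from $Z_{t-1}$ by an optimal coupling for this tree metric. The machine stands at a fixed representative of $M_{Z_t}$.*

The node $Z_t$ equals an internal node $z$ with probability $g(z)-f(z)$. In that case we say it is *parked*. Initially $Z_0=Y_0$.

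If $Z_{t-1}\ne Z_t$ and $v$ is their lowest common ancestor, then their tree distance is at least $D_v$. So the tree distance bounds the distance between any point of $M_{Z_{t-1}}$ and any point of $M_{Z_t}$.

### 4.2 Performance

**Lemma 7** *Under Strategy 2, $g\le3K\mu$, and at each time $Z_t$ is parked with probability at most $e^{-m}$. The expected tree distance traveled is $O(QL^{3/2}\sqrt m)$.*

**Corollary 8** *The upper bound of Theorem 1 holds.*

**Proof.** By Lemma 7, Equation 1, and Lemma 1, each integer $m\in[2,L]$ yields an algorithm of expected cost at most

$$3K\,S(\sigma,y)+O(L^{3/2}\sqrt m)\,(P(y)+\Delta)+e^{-m}W(\sigma)$$

for all $\sigma$ and $y$. If $\theta(\sigma)\le n$, the choice $m=\max\{2,\lceil\ln\theta(\sigma)\rceil\}$ makes the last term at most $\mathrm{OPT}(\sigma)$. For larger spread, the $O(\log^2n)$-competitive algorithm of [BCLL21] suffices.

Finitely many on-line algorithms can be combined into one whose expected cost is at most twice that of the best of them, plus a constant depending on their number and on $\Delta$ ([BBBT97, Section 7], [BB00]). Apply this to the algorithms above. ∎

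**Proof of Lemma 7.** We have $f\le K\mu$ at every node and $q\le3p$, so $g\le3K\mu$.

Consider a leaf with $\nu>0$ whose whole path satisfies $\nu\le e^4\mu$. By Lemma 6, $\nu\le K\hat\mu$ on this path, so $f=g=\nu$ there. By Lemma 5, such leaves carry probability at least $1-e^{-m}$.

The expected tree distance is $X=\mathbf E\sum_t\sum_zD_{z^-}|\delta g(z)|$. For non-root $z$,

$$|\delta g(z)|\le K\mu_t(z^-)|\delta q(z)|+q_{t-1}(z)|\delta f(z^-)|,\qquad |\delta f(z)|\le|\delta g(z)|+K|\delta\hat\mu(z)|,$$

and $\delta f=0$ at the root. Multiply the first inequality by $D_{z^-}$ and sum. Sizes halve at each level and $q$ sums to one over siblings, so Lemma 6 gives

$$X\le K\,V(q)+X/2+O(QL\log L).$$

Now apply part 2 of Lemma 4. ∎

## 5 Two machines

Two independent copies of Strategy 2 are rarely parked together. When they are, one of them will finish its descent by a more accurate and more expensive rule.

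### 5.1 Pointers

Give each non-root node an independent exponential variable $\xi_u$ of mean one, fixed for all time. Let $0\le\alpha\le\beta$ be vectors on the children of a node, with $\sum\alpha\ge1/2$ and $\sum\beta\le2$. Define

$$F(\alpha,\beta)=\{u:\ \beta(u)/\xi_u\ge\alpha(u')/\xi_{u'}\text{ for every sibling }u'\}.$$

The usual formula for the minimum of exponential variables gives

$$\Pr[u\in F(\alpha,\beta)]=\frac{\beta(u)}{\beta(u)+\sum_{u'\ne u}\alpha(u')}\le\frac{\beta(u)}{\sum\alpha}.\tag{4}$$

**Lemma 9** *For two such pairs, the expected size of $F(\alpha',\beta')\setminus F(\alpha,\beta)$ is at most $16(\|\alpha'-\alpha\|_1+\|\beta'-\beta\|_1)$.*

**Proof.** By Equation 4 the expected size is at most 4, so we may assume $\|\alpha'-\alpha\|_1<1/4$. Both sets lie in $F(\min\{\alpha,\alpha'\},\max\{\beta,\beta'\})$. Equation 4 holds for this larger set too, with denominator at least $1/4$. Subtracting shows that the probability that it contains $u$ exceeds $\Pr[u\in F(\alpha,\beta)]$ by at most

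$$4|\beta'(u)-\beta(u)|+8\beta(u)\|\alpha'-\alpha\|_1 .$$

Sum over $u$. ∎

Let $b^\circ$ and $q^\circ$ be the families of Section 3.3 for tolerance $\eta_0$. At each internal node, $F(b^\circ,b^\circ)$ is almost surely a single child, with distribution $q^\circ$. Call it the node's *pointer*. Let $\mathrm{leaf}_t(z)$ be the leaf reached by following pointers from $z$. We record two facts.

- If $\mu(z)>0$, the pointer path from $z$ visits a descendant $v$ with probability at most $2\mu(v)/\mu(z)$. This follows from part 3 of Lemma 4, since $e^{8\eta_0L}\le2$.
- If $\mathrm{leaf}_t(z)\ne\mathrm{leaf}_{t-1}(z)$, then the two labels are within $D_v$ for some $v$ on the new path whose pointer changed. The pointer at $v$ changes with probability at most $32\sum_{u:\,u^-=v}|\delta b^\circ(u)|$, independently of the other pointers.

In particular, the label of $\mathrm{leaf}_t(\mathrm{root})$ has expected service cost at most $2\mathbf E[S]$. Its expected movement is

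$$O(V(b^\circ))=O(L^2Q).\tag{5}$$

### 5.2 Strategy

**Strategy 3** *Run two copies $Z^1,Z^2$ of Strategy 2 with $m=2\ln L$, independently of each other and of the pointers. The machine $i$ whose node is deeper is the* server*, with ties going to machine 1. It stands at the label of $\mathrm{leaf}_t(Z^i_t)$. The other machine stands at the representative of its own node.*

### 5.3 Performance

By Lemma 1, the next lemma gives the upper bound of Theorem 2.

**Lemma 10** *Strategy 3 has expected cost $O(\mathbf E[S]+QL^{3/2}\sqrt{\log L})$.*

**Proof.** Fix a time and a node $v$ with $\mu(v)>0$; no other node can be reached. For each non-root $z$ on the path to $v$, part 3 of Lemma 4 and $f\le K\mu$ give

$$\frac{g(z)-f(z)}{\mu(z)}\le\frac{f(z^-)}{\mu(z^-)}-\frac{f(z)}{\mu(z)}+2K\kappa_z .$$

The right sides sum to at most $1+2KL$. Each copy is parked with probability at most $L^{-2}$. By independence and the first fact above,

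$$\Pr[\text{both are parked and the server's pointer path visits }v]\le 2L^{-2}(1+2KL)\cdot2\mu(v)=O(\mu(v)/L).\tag{6}$$

If the server is parked, so is the other copy. Hence the server uses a leaf $z$ with probability at most $2g(z)+O(\mu(z)/L)=O(\mu(z))$. Equation 1 then bounds the service cost.

Machine $i$ can move for three reasons.

**Case 1** Its node changes. The move costs at most the tree distance traveled by $Z^i$.

**Case 2** Its node $z$ is unchanged but its role changes. The move costs at most $D_z$. The other node has changed, and either its old or its new depth is at most that of $z$. So the other node traveled a tree distance of at least $D_z$.

**Case 3** It remains the server at the same parked node, and a pointer below changes. By Equation 6 and the second fact, the expected total cost of these moves is $O(V(b^\circ)/L)=O(LQ)$.

Lemma 7 bounds the first two cases. ∎

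## 6 Saved states

### 6.1 Strategy

We now serve at $\mathrm{leaf}_t(\mathrm{root})$, and we save states below the children that are close to becoming pointers. The closer a child is, the deeper we prepare its subtree.

If $\gamma_i\ge\eta_0$, put

$$\alpha^i=\big((1-\gamma_i)x^i-\gamma_i\pi\big)_+,\qquad \beta^i=(1+3\gamma_i)x^i .$$

Otherwise put $\alpha^i=\beta^i=b^\circ$. At each internal node, let $F^i=F(\alpha^i,\beta^i)$ and $G^i=F^1\cap\dots\cap F^i$.

**Strategy 4** *Call a node $z$* kept *if, for every $i$, the node $z_i$ belongs to the set $G^i$ of its parent. The root is always kept. For each kept node $z$ with no kept child, save one state of $M_z$. Serve at the label of $\mathrm{leaf}_t(\mathrm{root})$.*

Since $G^{i+1}\subseteq G^i$, the parent of a kept node is kept. So the kept nodes form a subtree, which is initially the path to $Y_0$.

### 6.2 Performance

**Lemma 11** *Strategy 4 always serves in a saved state. It saves at most $1+4L$ states in expectation at each time. It can be carried out at an expected cost of $O(QL\log L)$ for adding states.*

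**Corollary 12** *The upper bounds of Theorem 3 hold.*

**Proof.** Add to the cost $(\ln L)/L$ times the ordinary movement of the serving state. By Lemma 11 and Equation 5, the expected total is at most $2\mathbf E[S]+O(QL\log L)$. Applying Lemma 1 to this total gives both ratios for a single algorithm. ∎

**Proof of Lemma 11.** Suppose first that $\gamma_i\ge\eta_0$. The tracker satisfies $x^i\le p\le(1+\gamma_i)x^i+\varphi$, so part 1 of Lemma 4 gives $\alpha^i\le b^\circ\le\beta^i$. Hence every $F^i$ contains the pointer, and the serving leaf is kept.

By Equation 3, $\sum\alpha^i\ge1-4\gamma_i$. Equation 4 then gives $\Pr[u\in F^i]\le e^{8\gamma_i}p(u)$. If instead $\gamma_i<\eta_0$, this probability is at most $e^{8\eta_0\kappa_u}p(u)$.

The conditions that define a kept node $z$ concern different parents, so they are independent. Also $\exp(8\sum_i\gamma_i+8\eta_0L)\le2$. Therefore, for any set $I$ of indices,

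$$\Pr[z_i\in G^i\text{ for all }i\in I]\le2\prod_{i\in I}p(z_i).\tag{7}$$

*Number of states.* The kept subtree has at most $1+\sum_v(|F^1(v)|-1)$ leaves, where $v$ ranges over the kept internal nodes. Let $p^*(v)$ be the largest $p$-value of a child of $v$. Counting only the other children shows that the expectation of $|F^1(v)|-1$ is at most $2(1-p^*(v))$. This count is independent of whether $v$ is kept. So the expected number of leaves is at most

$$1+4\sum_v\mu(v)(1-p^*(v)).$$

The quantity $1-p^*(v)$ is at most the entropy of $p$ at $v$. By the chain rule, the sum is at most the entropy of $\mu$ on the leaves of the tree. By property 2 of Lemma 2 there are at most $e^L$ leaves, so this entropy is at most $L$.

*Cost of adding states.* At time $t$, handle the leaves $z$ of the new kept subtree one by one, postponing all deletions. Let $v$ be the deepest node on the path to $z$ for which a state of $M_v$ is currently saved. If $v\ne z$, add a state of $M_z$ at cost at most $D_v$, and charge the child of $v$ toward $z$. That child was not kept at time $t-1$, and it is charged only once in this step. So the step costs at most $\sum D_{z^-}$ over the newly kept nodes $z$.

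If $z$ is newly kept, then some $z_i$ has just entered $G^i$, and all the other conditions hold at time $t$. By Equation 7, this has probability at most

$$\sum_i2\mu_t(z_i^-)\,\Pr[z_i\in G^i_t\setminus G^i_{t-1}]\prod_{k<i}p_t(z_k).$$

A child that enters $G^i$ enters some $F^k$ with $k\le i$. Sum as in Lemma 6 and apply Lemma 9. The expected total cost is

$$O\Big(\sum_i2^{-i}\sum_{k\le i}\big(V(\alpha^k)+V(\beta^k)\big)\Big).$$

Each inner term is $O(k^2QL\log L)$. For $\gamma_k\ge\eta_0$ this follows from Equation 3. Otherwise $L=O(k^2)$, and it follows from Equation 5. The series therefore sums to $O(QL\log L)$. ∎

## 7 Lower bounds

The notation of this section is independent of Sections 2–6. In [BCR23], one of two branches advances while the other rests. We instead let both advance, at rates $1\pm\rho$. A smaller $\rho$ gives a weaker bound but a smaller spread.

### 7.1 Construction

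Fix integers $w\ge1$ and $N\ge2$, an amplitude $\rho\in(0,1/2]$, and a cap $B\ge1$. Let $k=\lceil6/\rho\rceil$, and let $h_j(s)$ be the distance from $s$ to the nearest multiple of $4^j$.

A *runner* is a pair $(b,\omega)\in\{\pm1\}^w\times\{1,\dots,N\}^k$. At position $s\in\{0,\dots,4^w-1\}$ it occupies the point

$$(s,\ b_1h_1(s),\dots,b_wh_w(s),\ \omega).$$

Our space consists of these points, at most $8^wN^k$ in number, with the $\ell_\infty$ metric.

A *level-$j$ run* takes a group of runners through $4^j$ consecutive positions and is timed by its own clock. A *round* is a level-$w$ run of all runners whose clock is real time. All random choices are independent.

A level-0 run consists of $k$ *slots* of clock length one. In the $i$th slot a uniform symbol $\epsilon\in\{1,\dots,N\}$ is drawn, and the runners of the group with $\omega_i=\epsilon$ are *exempt*.

A level-$j$ run, for $j\ge1$, has three stages.

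1. The group makes a level-$(j-1)$ run over the first quarter, on the same clock.
2. The group splits into two halves according to $b_j$. Each half makes two consecutive level-$(j-1)$ runs over the middle quarters. The level-$j$ clock is divided into slots of length $4^j/\rho$. In each slot a uniform sign $\epsilon$ is drawn, and the clock of half $b_j$ advances at $1+\rho\epsilon b_j$ times the rate of the level-$j$ clock. A new slot opens only if both halves are still in their first runs. After the last slot, both clocks advance at the level-$j$ rate. The half that finishes first waits at its last position.
3. The reunited group makes a level-$(j-1)$ run over the last quarter, on the level-$j$ clock.

By induction, a level-$j$ run lasts at least $k4^j$ on its clock. Since $k4^{j-1}\ge(1+\rho)4^j/\rho$, no half finishes during a slot. Thus every slot runs to completion.

The *speed* of a runner is the real-time rate of the clock of the lowest run it is in. Its point accrues cost at rate zero if it is exempt, and at rate $\min\{\text{speed},B\}$ otherwise. Unoccupied points accrue cost at rate $B$. This is well defined because $h_j\ge4^{j-1}$ in stage 2, so different halves occupy different points.

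Cut time at every boundary of a slot or a run. The cost accrued in each resulting interval forms one task.

In each run, the off-line player takes the sign $b_j$ of a half that does not wait. At level 0 it takes the word $\omega$ that is always exempt. It can change $b_j$ between level-$j$ runs, since $h_j=0$ where they begin. So it pays no service cost, and it pays $O(N4^w)$ per round for movement.

### 7.2 Performance

Let $T_j$ be the clock duration of a level-$j$ run, and let $T=T_w$.

**Lemma 13** $\mathbf E[T]=\Omega(\rho w^24^w)$.

**Proof.** In stage 2 of a level-$j$ run, let $U^+$ and $U^-$ be the total durations of the two halves on their own clocks, and let $\bar U$ be their average. Let $H$ be $4^j$ times the sum of the slot signs. The stage lasts

$$\max\{U^+-H,\ U^-+H\}=\bar U+\big|\tfrac12(U^+-U^-)-H\big|.\tag{8}$$

The slots last at most $\bar U$ in all, so $|H|\le\bar U/2$.

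Write $t_j=\mathbf E[T_j]$. Equation 8 gives $t_j\ge4t_{j-1}$. We claim that $\mathrm{Var}(T_j)\le t_j^2$, which is clear for $j=0$. Inductively, $\max\{U^+,U^-\}$ has variance at most $4t_{j-1}^2$, and $\mathbf E[H^2]\le2t_{j-1}^2$. The three stage durations are independent, so

$$\mathrm{Var}(T_j)\le\big(2+(2+\sqrt2)^2\big)t_{j-1}^2\le t_j^2 .$$

Let $\tau$ be the shorter duration of the two halves' first runs. By the Paley–Zygmund inequality, $\tau\ge t_{j-1}/2$ with probability at least $1/64$.

Condition on the durations of the four sub-runs of stage 2; these are independent of the level-$j$ signs. The number of slots is then a bounded stopping time, and it is at least $R=\lceil\rho\tau/((1+\rho)4^j)\rceil$. By optional stopping and symmetry, the last term of Equation 8 has expectation at least

$$4^j\,\mathbf E|\epsilon_1+\dots+\epsilon_R|=\Omega(4^j\sqrt R).$$

With $C_j=t_j/4^j$, this gives $C_j\ge C_{j-1}+\Omega(\sqrt{\rho C_{j-1}})$. Since $C_0\ge1$, each level adds $\Omega(\sqrt\rho)$ to $\sqrt{C_j}$. ∎

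Let $\Pi=\prod_{j=1}^w(1+\rho\epsilon_j)$ for independent uniform signs $\epsilon_j$, and let $\psi=\mathbf E[\min\{\Pi,B\}]$.

**Lemma 14** *In one round, every on-line machine satisfies*

$$\mathbf E[\text{service}]+O(1)\,\mathbf E[\text{movement}]\ge(1-1/N)\,\psi\,\mathbf E[T]-O(4^w).$$

**Proof.** Let $\psi_0(v)=\min\{v,B\}$. Let $\psi_j(v)$ and $\chi_j(v)$ be half the sum and half the difference of $\psi_{j-1}((1+\rho)v)$ and $\psi_{j-1}((1-\rho)v)$. Each $\psi_j$ is concave, nondecreasing, and 1-Lipschitz. Hence $\psi_j\le\psi_{j-1}$ and $0\le\chi_j(v)\le\rho v$. Also $\psi_w(1)=\psi$.

Fix a runner and a moment, and let $v_j$ be the rate of its level-$j$ clock. If it is waiting at level $j$, put $v_i=v_j$ for $i<j$. During a level-$j$ slot,

$$\psi_{j-1}(v_{j-1})=\psi_j(v_j)+\epsilon b_j\chi_j(v_j).$$

At other moments $\psi_{j-1}(v_{j-1})\ge\psi_j(v_j)$. So the runner's cost rate is at least $(1-1/N)\psi$, plus one *correction* for each slot in progress in a run containing it. The correction is

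$$(1-1/N)\,\epsilon b_j\chi_j(v_j)\quad\text{at level }j\ge1,\qquad (1/N-\mathbf 1[\omega_i=\epsilon])\,\psi_0(v_0)\quad\text{at level }0 .$$

For runners outside the run, take the correction to be zero. Over a level-$j$ slot, the integral of the correction has absolute value at most $4^j$, even if the runner varies with time.

Associate a runner with the machine in each interval. If the machine is at an occupied point, choose a runner there. Otherwise keep the previous runner, starting from an arbitrary one. The machine's cost rate is at least its runner's.

For each slot, evaluate the correction on the runner held just before the slot opened. That runner does not depend on the slot's own $\epsilon$. Neither does the opening of the slot, nor the rate of the run's clock during it. Indeed, a run affects the clocks outside it only by ending, and it cannot end inside the slot. So the integral of this correction has mean zero.

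It remains to pay for the slots during which the machine changes to a runner with a different correction. Suppose this happens in a level-$i$ slot. There are two possibilities.

- The two runners are in opposite halves of a level-$j$ run, for some $j\ge\max\{i,1\}$. The new point's coordinate $b_jh_j$ then has absolute value at least $4^{j-1}$. At every point the old runner ever occupied, this coordinate is zero or has the opposite sign.
- We have $i=0$, and the two words $\omega$ differ.

In both cases the machine has moved at least $4^{i-1}$ since it last stood on the old runner's point.

A change affects at most two slots per level, and it alters each level-$i$ integral by at most $2\cdot4^i$. Summing the geometric series charges it to a constant times that movement. The stretches of movement for different changes are disjoint. The change away from the arbitrary initial runner costs $O(4^w)$. ∎

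### 7.3 The three bounds

In each case we repeat independent rounds, so that additive constants become negligible. For the first two bounds, take $w=\lfloor\frac12\log_8n\rfloor$. We will have $N^k\le\sqrt n$ for large $n$, and we add unoccupied points to reach exactly $n$ states.

**Proof of the lower bound in Theorem 1.** Take $N=2$, $B=\theta^{1/4}$, and $\rho=\min\{1/2,\sqrt{(\ln\theta)/(4w)}\}$. Then $k=O(\sqrt w)$ and $\mathbf E[\Pi^2]\le e^{\rho^2w}\le B$. Since $\min\{v,B\}\ge v-v^2/(4B)$, we get $\psi\ge3/4$. By Lemmas 13 and 14, the on-line cost per round is $\Omega(\mathbf E[T])$.

Add $1/w^2$ to every cost rate. The entries of each task are now within a factor $1+Bw^2\le\theta$ of one another. The expected off-line cost per round is $O(4^w)+\mathbf E[T]/w^2$. The ratio is therefore $\Omega(\rho w^2)=\Omega(\log^{3/2}n\sqrt{\log\theta})$. ∎

**Proof of the lower bound in Theorem 2.** For $r$ machines, take $B=1$, $N=4r$, and $\rho=1/(4r\sqrt w)$. Then

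$$\psi=1-\tfrac12\mathbf E|\Pi-1|\ge1-\tfrac12\sqrt{e^{\rho^2w}-1}\ge1-\frac1{4r}.$$

The least of $r$ numbers in $[0,1]$ is at least their sum minus $r-1$. Applying Lemma 14 to each machine shows that the expected service cost, plus a constant times the expected total movement, is at least $\mathbf E[T]/2-O(r4^w)$. For fixed $r$, Lemma 13 gives ratio $\Omega(w^{3/2})$. ∎

**Proof of the lower bound in Theorem 3.** Name $2^h$ of the states by bit strings, where $h=\lfloor\log_2n\rfloor$. In each round, draw a uniform string. For $1\le i\le h$, the $i$th task costs zero in the states that share its first $i$ bits, and one elsewhere. The off-line cost is at most one per round.

The states saved before the round serve at most $\sum_i\min\{1,2^{-i}\sqrt n\}\le\frac12\log_2n+2$ tasks for free, in expectation. A state added during the round costs one. It serves at most two tasks of the round for free in expectation, because the later bits are fresh. Every other task costs one. So the round costs $\Omega(\log n)$. ∎

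## 8 Conclusions

Theorem 1 determines the worst-case randomized ratio as a function of both $n$ and the spread, for every spread of at least $\log^3n$. The known $\Theta(\log^2n)$ bound is one end of this range. Theorems 2 and 3 show that the $\log^2 n$ lower bound also depends on the on-line player having only one state available at a time.

Several questions remain. Can these algorithms be made efficient? Can the factors involving $\log\log n$ in Theorems 2 and 3 be removed? And does Theorem 3 hold with a worst-case bound on the number of saved states?

## References

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

[BB00] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1):35–58, 2000.

[BBBT97] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog($n$)-competitive algorithm for metrical task systems. In *STOC*, 1997.

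[BCLL21] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM Journal on Computing*, 50(3):909–923, 2021.

[BCR23] S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! In *STOC*, pages 581–594, 2023.

[BFR95] Y. Bartal, A. Fiat, and Y. Rabani. Competitive algorithms for distributed data management. *JCSS*, 51(3):341–358, 1995.

[BLS92] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *JACM*, 39(4):745–763, 1992.

[BM04] Y. Bartal and M. Mendel. Multiembedding of metric spaces. *SIAM Journal on Computing*, 34(1):248–259, 2004.

[BNS13] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

[CL19] C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. In *COLT*, 2019.

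[CM24] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.

[CV12] A. Chiplunkar and S. Vishwanathan. Metrical service systems with multiple servers. arXiv:1206.5392, 2012.

[EL22] F. Ebrahimnejad and J. R. Lee. Multiscale entropic regularization for MTS on general metric spaces. In *ITCS*, 2022.

[FM03] A. Fiat and M. Mendel. Better algorithms for unfair metrical task systems and applications. *SIAM Journal on Computing*, 32(6):1403–1422, 2003.

[FRT04] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 69(3):485–497, 2004.

[KMPS26] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[OAI26] OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, github.com/openai/math, September 2026.

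## Appendix

Versions of Lemma 1 appear in [KMPS26, OAI26]. We prove the form used here.

**Proof of Lemma 1.** A randomized on-line algorithm assigns to each finite task sequence a distribution on action sequences of the same length, consistently under taking prefixes. These assignments form a compact convex subset $\mathcal A$ of a product of finite-dimensional simplices. A bound on the expected number of saved states is a closed convex condition, and we include it in $\mathcal A$ when it is required.

For each pair $(\sigma,y)$, let $e_{\sigma,y}(A)$ be the expected cost of $A$ on $\sigma$, minus the claimed bound. This is a continuous affine function of $A$. By compactness, it suffices to make any finite family of these functions nonpositive at once. By the minimax theorem, it then suffices to make any given convex combination of them nonpositive.

Such a combination is a distribution on pairs. Pad the task sequences to a common length with zero tasks, and let the schedules stay in place. This leaves $S$, $P$, and $W$ unchanged and does not lower the on-line cost. The result is an instance of Scenario 0, so the hypothesis supplies a suitable strategy. Once the input leaves the support of the distribution, let that strategy stay where it is and keep a single saved state. It then belongs to $\mathcal A$. ∎
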